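# Lot sizing with continuous capacity expansion is strongly NP-hard, even with time-invariant costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Single-item lot sizing is solvable in polynomial time when one capacity level is acquired at linear cost before production starts. We study the model in which the capacity is a continuous decision that may be increased, but not reduced, in every period (CELS). We prove that CELS is strongly NP-hard, even when production is free and the capacity, setup, and holding costs are time-invariant. This holds for every fixed positive rational ratio of capacity cost to holding cost. The construction also gives polynomially bounded integer demands for which every extended formulation of the convex hull has $2^{n^{\Omega(1)}}$ inequalities, where $n$ is the number of periods. For arbitrary nonnegative cost coefficients, we give a fully polynomial approximation scheme and an exact algorithm using $n^{O(k)}$ operations when at most $k$ capacity levels are allowed. For time-varying costs, the linear dependence of this exponent on $k$ is optimal under the Exponential Time Hypothesis.

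**Keywords:** capacitated lot sizing; capacity acquisition; capacity expansion; strong NP-hardness; extended formulations

**Mathematics Subject Classification:** 90B30, 90C11, 90C60

## 1. Introduction

A firm rarely buys all of its capacity at once. It can postpone an expansion by building stock or by setting up more often, so the investment plan and the lot sizes should be chosen together. We ask whether this joint decision can be made efficiently for one item with known demands.

Much is known when capacities are given. Wagner and Whitin [1] solve the uncapacitated problem in polynomial time, and Florian and Klein [2] do so for constant capacity. With varying capacities the problem is NP-hard [3, 4], but only weakly. Florian et al. [3] give a pseudo-polynomial algorithm, and van Hoesel and Wagelmans [5] give fully polynomial approximation schemes. Bitran and Yanasse [4] and Chung and Lin [6] give polynomial algorithms for a class that includes nondecreasing capacities with time-invariant costs. Further polynomial cases are studied by Koca et al. [7] and Mehiri et al. [8].

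Less is known when capacity is a decision. For a single acquisition, Atamtürk and Hochbaum [9] show that extreme solutions use one of $O(n^3)$ capacity levels, which yields a polynomial algorithm for linear acquisition cost. Li and Meissner [10] propose a heuristic for convex acquisition cost. Guo and Zhang [11] derive valid inequalities and facets for the single-acquisition problem (CALS), and they name adjustable capacity levels and varying acquisition costs as open directions. Repeated expansion with inventory goes back at least to Rao [12]. Rajagopalan and Swaminathan [13] combine it with lot sizing for several items, and Ou and Feng [14] let the capacity move within a given finite list of levels. We know of no earlier result on whether single-item lot sizing with continuous expansions has a pseudo-polynomial algorithm, or on its complexity under time-invariant costs.

We settle both questions for the model with continuous, nondecreasing capacity and linear capacity cost, which we call CELS. Our main result is that CELS is strongly NP-hard with zero production costs and time-invariant capacity, setup, and holding costs (Theorem 2). Only the demands vary over time. Each of the following changes makes this special case easier.

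| Change | Complexity |
|---|---|
| Capacity is acquired only once | polynomial [9] |
| The nondecreasing capacities are given | polynomial [4, 6] |
| Capacity is free | polynomial [1] |
| Setups are free | a linear program |
| Capacities and demands are integers | pseudo-polynomial (Section 5) |

The construction also rules out compact extended formulations for CELS, with no complexity assumption (Corollary 5). For general nonnegative costs, we show that the problem with at most $k$ capacity levels can be solved with $n^{O(k)}$ operations. Under the Exponential Time Hypothesis (ETH), the exponent cannot be made sublinear in $k$ for time-varying costs (Theorem 6). We also give a fully polynomial approximation scheme (Proposition 7).

Several tools come from earlier work. Encoding exact covers by products of primes is the standard reduction for subset product and related problems [15, 16]. Wojtczak [17] shows that strong NP-hardness and a fully polynomial approximation scheme can coexist when the input is fractional. Here the input consists of small integers, and the optimal plan itself creates the large denominators. Our two algorithms extend the methods of [2, 9] and [5]. The main new ingredient is a demand pattern that makes successive expansions multiply numbers.

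Section 2 states the model and an optimality certificate. Section 3 proves the main theorem and its polyhedral consequence. Section 4 gives the algorithms, Section 5 treats related capacity models, and Section 6 lists open questions.

## 2. Problem description and mathematical model

For indices, we write $[i,j]=\{i,\dots,j\}$ and $N=[1,n]$. Period $t$ has demand $d_t$, unit capacity cost $a_t$, unit production cost $p_t$, setup cost $f_t$, and unit holding cost $h_t$. All data are nonnegative rationals, $d_1>0$, and $d_{ij}=\sum_{t=i}^j d_t$. The decisions are the capacity $C_t$, production $x_t$, setup $y_t$, and stock $s_t$. CELS is

$$\min\ \sum_{t=1}^n (a_tC_t+p_tx_t+f_ty_t+h_ts_t) \tag{2.1}$$

$$\text{s.t.}\quad s_{t-1}+x_t=d_t+s_t \qquad t\in N \tag{2.2}$$

$$0\le x_t\le C_t,\quad x_t\le d_{tn}y_t \qquad t\in N \tag{2.3}$$

$$C_1\le C_2\le\dots\le C_n \tag{2.4}$$

$$s_0=s_n=0,\quad s_t\ge0,\quad y_t\in\{0,1\}\qquad t\in N. \tag{2.5}$$

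We call a feasible solution a *plan* and denote the set of plans by $X^{CELS}$. Every plan satisfies $x_t\le C_ty_t$. Taking $a_t=a$ and imposing equality in (2.4) gives CALS.

For fixed $\mathbf y$, CELS is a linear program. Our reductions use the following form of its duality. Given *prices* $\boldsymbol\pi\in\mathbb R^n_+$, define

$$\sigma_t=h_t+\pi_t-\pi_{t+1}\quad(t<n),\qquad R_t=\sum_{i=1}^t(\pi_iy_i-a_i),\qquad Z(\mathbf y,\boldsymbol\pi)=\sum_{t=1}^n(f_ty_t+\pi_td_t).$$

We say that $\boldsymbol\pi$ *certifies* $\mathbf y$ if $R_n=0$ and $\sigma_t,R_t\ge0$ for all $t<n$.

**Proposition 1.** *Let $p_t=0$ for all $t$, and let $\boldsymbol\pi$ certify $\mathbf y$. Every plan with setup vector $\mathbf y$ costs at least $Z(\mathbf y,\boldsymbol\pi)$. Equality holds if and only if*

- (i) *$C_t=C_{t+1}$ whenever $R_t>0$;*
- (ii) *$x_t=C_t$ whenever $y_t=1$ and $\pi_t>0$;*
- (iii) *$s_t=0$ whenever $\sigma_t>0$.*

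*Proof.* Multiply (2.2) by $\pi_t$ and sum over $t$. Using $a_t-\pi_ty_t=R_{t-1}-R_t$ and $R_0=R_n=0$, we find that the cost equals

$$Z(\mathbf y,\boldsymbol\pi)+\sum_{t<n}R_t(C_{t+1}-C_t)+\sum_{t\le n}\pi_t(C_ty_t-x_t)+\sum_{t<n}\sigma_ts_t .$$

Every term of the three sums is nonnegative. $\square$

## 3. Hardness of CELS

**Theorem 2.** *Fix positive integers $a$ and $h$. CELS is NP-hard on instances with $a_t=a$, $h_t=h$, $f_t=f$, and $p_t=0$ for all $t$, where $f$ and the demands are positive integers bounded by a polynomial in $n$.*

The reduction has a simple operational meaning. Suppose that, between two moments of zero stock, the firm makes $j$ full lots at capacity $C$, expands, and makes $j'$ full lots at capacity $C'$. Demand then fixes $jC+j'C'$, so a deviation in $C$ is passed to $C'$ with the factor $-j/j'$. One setup decision can move the second moment of zero stock and thus change $j'$. A sequence of expansions therefore computes a product whose factors are chosen by the setups. We must enforce this behavior, and give all choices exactly the same lower bound, using the demands alone.

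We first allow zero demands and remove them at the end.

### 3.1. Construction of the instance

In the exact cover problem we are given nonempty sets $S_1,\dots,S_\mu\subseteq[1,\nu]$ with at most three elements each. An *exact cover* is a set $I\subseteq[1,\mu]$ such that the sets $S_i$, $i\in I$, partition $[1,\nu]$. Deciding whether one exists is NP-complete [15].

Let $\rho_j$ be the $j$th odd prime and let $m=2(\mu+\nu)$. Define

$$(u_{2i-1},w_{2i-1})=\begin{cases}\big(1,\ \prod_{j\in S_i}\rho_j\big)& i\in[1,\mu],\\ (\rho_{i-\mu},\ 2)& i\in[\mu+1,\mu+\nu],\end{cases}$$

and let $(u_e,w_e)=(1,1)$ for all other $e\in[0,m+1]$. By unique factorization, a set $I\subseteq[1,\mu+\nu]$ is an exact cover if and only if

$$\prod_{i\in I}w_{2i-1}=\prod_{i=1}^{\mu+\nu}u_{2i-1}. \tag{3.1}$$

Let $W$ be the largest of $a$, $h$, $m$, and all $u_e$ and $w_e$. It is polynomial in $\mu+\nu$. Set

$$K=W+2,\quad Q=(2aW)^\gamma,\quad G=Q^3,\quad B=Q^7,\quad L=\frac{hQG}{2a},\quad f=hQ(K-1)L,$$

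$$\ell_e=B+Ke,\qquad g_e=Qu_e+G,\qquad \theta_e=Q(Kw_e-1).$$

In this section, $O(F)$ denotes a quantity whose absolute value is at most $F$ times a fixed polynomial in $W$ that does not depend on $\gamma$. We take the integer constant $\gamma$ large enough that $Q$ dominates the finitely many polynomials that arise. Note that $Q^2G/2\le f=O(Q^5)$.

The horizon consists of *blocks* $0,1,\dots,m$. Block $e$ consists of the runs in Table 1, in the order shown. A run of length zero is omitted. The last two columns are used in Section 3.2.

**Table 1.** The runs of block $e$. Each price range increases in steps of one.

| Run | Length | Demands | $\pi_t/h$ if the block carries | $\pi_t/h$ if the block restarts |
|---|---|---|---|---|
| Entry | $Q$ | $\ell_e+1$ each | $g_e+1,\dots,g_e+Q$ | the same |
| Surplus | $Q(w_e-1)$ | $\ell_e$ each | $g_e+Q+1,\dots,g_e+Qw_e$ | $0$ |
| Switch (only if $e\ge1$) | $L_e$ | $0,\dots,0,\theta_e$ | $g_e+Qw_e+1,\dots,g_e+Qw_e+L_e$ | $0$ |
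| Supply (only if $w_e>1$) | $1+g_e+Q$ | $B/2,0,\dots,0$ | $0$ | $0,\dots,g_e+Q$ |
| Mirror | $Q(w_e-1)$ | $\ell_e+\tau_{ej}$ in its $j$th period | $0$ | $g_e+Q+1,\dots,g_e+Qw_e$ |
| Padding | see below | $0$ | $0$ | $0$ |
| Exit | $Qu_{e+1}$ | $\ell_e$ each ($\ell_m+1$ if $e=m$) | $1,\dots,Qu_{e+1}$ | the same |
| Bridge | $G$ | $0$ | $Qu_{e+1}+1,\dots,g_{e+1}$ | the same |

For $e\ge1$, we choose $\tau_{ej}\in\{K-2,K-1\}$, with half of them equal to $K-1$, and an integer $L_e$ such that

$$(g_e+Qw_e+L_e)\,\theta_e=\frac fh+\sum_{j=1}^{Q(w_e-1)}(g_e+Q+j)\,\tau_{ej}. \tag{3.2}$$

If $w_e=1$, the right-hand side is $\theta_eL$, so $L_e$ exists. Otherwise let $\kappa=Q(w_e-1)/2$. The sums of $\kappa$ out of $2\kappa$ consecutive integers take $\kappa^2+1$ consecutive values, which can be listed by increasing one chosen integer by one at a time. Since $\kappa^2\ge Q^2/4\ge\theta_e$, some choice makes the right-hand side divisible by $\theta_e$. In both cases, (3.2) and $Q(K-1)\le\theta_e=O(Q)$ give

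$$h\theta_eL_e=f+O(QG),\qquad 1\le L_e\le L+O(G). \tag{3.3}$$

The padding is chosen so that the length $n_e$ of block $e$ satisfies

$$a\,n_e=h\sum_{j=1}^{Qw_e}(g_e+j)+h\sum_{j=1}^{Qu_{e+1}}j. \tag{3.4}$$

A sum of $Q$ consecutive integers is divisible by $Q/2$, hence by $a$, so $n_e$ is an integer. We have $n_e\ge hQG/a=2L$, while the runs other than the padding have total length at most $L+O(G)$. The padding therefore has at least two periods. Also $n=\sum_e n_e=O(QG)$. The instance is built in polynomial time, and its data are integers bounded by a polynomial in $n$.

### 3.2. Plans with regular setups

Call a period *heavy* if its demand is at least $B/2$. The number of heavy periods is $n_H=O(Q)$. A setup vector is *regular* if it has a setup in every heavy period and each of its other setups is in the last period of a switch run. For such a vector, block $e\ge1$ *restarts* if its switch run has a setup, and *carries* otherwise.

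**Proposition 3.** *There is an integer $Z$, computable in polynomial time, such that*

$$Z=aBn+f(n_H+m)+O(QG) \tag{3.5}$$

*and every plan with a regular setup vector costs at least $Z$. A regular vector has a plan of cost $Z$ if and only if its carrying blocks are exactly the blocks $2i-1$ and $2i$, $i\in I$, for some exact cover $I$.*

*Proof.* Fix a regular vector $\mathbf y$ and take the prices from Table 1. For block $0$ the two price columns agree. The proof has four steps.

**1. The prices certify $\mathbf y$.** From one period to the next the price rises by at most $h$, so $\sigma_t\ge0$. In either column, the prices of the setup periods of block $e$ add up to the right-hand side of (3.4). Hence $R_t=0$ at the end of every block. At all other periods $R_t>0$, for the following reasons.

- In the entry run, each period has a setup and a price greater than $hG>a$.
- After the entry run and before the padding, $R_t\ge hQG-aL-O(G)=aL-O(G)>0$.
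- In the padding and the exit run, summing backward from the end of the block gives $R_t\ge aG-O(Q^2)>0$.
- In the bridge, $R_t$ is $a$ times the number of periods left in the block.

**2. The bound does not depend on $\mathbf y$.** If block $e$ carries, its surplus, switch, supply, and mirror runs contribute

$$h\sum_j(g_e+Q+j)\,\ell_e+h(g_e+Qw_e+L_e)\,\theta_e$$

to $Z(\mathbf y,\boldsymbol\pi)$, where $j$ ranges over $[1,Q(w_e-1)]$. If it restarts, they contribute

$$f+h\sum_j(g_e+Q+j)(\ell_e+\tau_{ej}).$$

These amounts are equal by (3.2). Thus $Z(\mathbf y,\boldsymbol\pi)$ has a common value $Z$ for all regular vectors.

To estimate $Z$, let every block carry. The heavy periods with positive price have demand $B+O(1)$, and their prices add up to $an=O(QG)$. By (3.2), each switch run contributes $f+O(QG)$. The setups contribute $fn_H$. This gives (3.5), and the lower bound follows from Proposition 1.

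**3. A plan of cost $Z$ gives an exact cover.** Such a plan satisfies (i)–(iii). By (i), its capacity on block $e$ is a constant, which we write as $\ell_e+z_e$.

By (iii), the stock is zero after the first padding period, and so it is zero at the end of the padding. By (ii), the exit run produces at capacity. The stock leaving block $e<m$ is therefore $Qu_{e+1}z_e$, so $z_e\ge0$. The stock leaving block $m$ is $Q(z_m-1)$, so $z_m=1$. The entry run of block $0$ produces at capacity and begins and ends with zero stock, so $z_0=1$.

If block $e\ge1$ restarts, its entry run produces at capacity and ends with zero stock. Thus $Qu_ez_{e-1}+Q(z_e-1)=0$. If it carries, its entry and surplus runs produce at capacity and its switch run ends with zero stock. Thus

$$Qu_ez_{e-1}+Q(z_e-1)+Q(w_e-1)z_e=\theta_e .$$

Solving these two equations gives

$$z_e=\begin{cases}1-u_ez_{e-1}&\text{if block $e$ restarts,}\\ K-u_ez_{e-1}/w_e&\text{if block $e$ carries.}\end{cases} \tag{3.6}$$

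Let $e<m$ be odd, so that $w_e>1$. If block $e$ restarts, then $0\le z_e\le1$ and $z_{e-1}\le1$. If it carries, (iii) shows that no stock enters any period of its mirror run. The capacity must then cover each mirror demand, so $z_e\ge K-1$, and (3.6) gives $z_{e-1}\le w_e$. Together with $z_m=1$, this shows that $0\le z_{2i}\le W$ for every $i$.

Now consider blocks $2i-1$ and $2i$. If the first restarts and the second carries, then $z_{2i}=K-z_{2i-1}\ge K-1>W$. If the first carries and the second restarts, then $z_{2i}=1-z_{2i-1}\le2-K<0$. Both cases are impossible, so the two blocks make the same choice. Let $I$ be the set of $i$ for which both carry. Applying (3.6) twice gives

$$z_{2i}=\begin{cases}u_{2i-1}z_{2i-2}&i\notin I,\\ u_{2i-1}z_{2i-2}/w_{2i-1}&i\in I.\end{cases} \tag{3.7}$$

Since $z_0=z_m=1$, equation (3.1) holds and $I$ is an exact cover.

**4. An exact cover gives a plan of cost $Z$.** Let $\mathbf y$ correspond to an exact cover $I$. Define $z_e$ by $z_0=1$ and (3.6). Then (3.7) holds, and $z_m=1$ by (3.1). All divisions in (3.7) precede all multiplications, so $0<u_{2i-1}z_{2i-2}\le1$ for every $i$. Consequently $K-1\le z_e\le K$ for odd carrying blocks, and $0\le z_e\le1$ for all other blocks. The capacities $\ell_e+z_e$ are therefore nondecreasing.

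Let every setup period with positive price produce at capacity. Let every other setup period produce its own demand, except that the supply setup of a restarting block produces $\sum_j(\tau_{ej}-z_e)$ additional units.

These quantities respect the capacities. For surplus periods this follows from $z_e\ge0$. For the mirror periods of a carrying block it follows from $z_e\ge K-1$. Switch and supply periods produce at most $B/2+O(Q)\le B$.

The balance equations of Step 3 hold, and the mirror run of a restarting block uses up the additional supply exactly. Hence the stock is zero wherever (iii) requires it, and $s_n=0$. Within each run the stock is monotone, so it suffices to check nonnegativity at the ends of runs. The only values there that can be nonzero are:

- $Qu_{e+1}z_e$ after the exit run and the bridge of a block $e<m$;
- $\sum_j(\tau_{ej}-z_e)$ after the supply run of a restarting block;
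- $\theta_e-Q(w_e-1)z_e\ge Q(K-1)$ after the entry run of a carrying block;
- $\theta_e$ after the surplus run of a carrying block.

All are nonnegative. We have a plan satisfying (i)–(iii), and its cost is $Z$. $\square$

**Example** Let $\nu=2$, $S_1=\{1\}$, and $S_2=\{1,2\}$. The odd blocks have parameters $(u,w)=(1,3),(1,15),(3,2),(5,2)$. For the exact cover $I=\{2\}$, blocks $3$ and $4$ carry, and

$$(z_0,\dots,z_8)=\left(1,\ 0,\ 1,\ K-\tfrac1{15},\ \tfrac1{15},\ \tfrac45,\ \tfrac15,\ 0,\ 1\right).$$

In general, an exact cover gives $z_{2\mu}=1/(\rho_1\cdots\rho_\nu)$. The capacities thus have exponentially large denominators although the data are small integers.

### 3.3. Other plans and proof of the theorem

**Proposition 4.** *Every plan whose setup vector is not regular costs at least $Z+1$.*

*Proof.* Consider a plan of cost less than $Z+1$. Since $C_t\ge C_1\ge d_1>B$, its capacity cost is at least $aBn$. By (3.5), its remaining cost is $O(Q^6)$. A heavy period without a setup would require an incoming stock of at least $B/2=Q^7/2$. Hence every heavy period has a setup.

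Charge each switch run with its setups and with the holding cost of the stock entering each of its periods. A run with a setup is charged at least $f$. A run without one is charged at least $h\theta_eL_e=f+O(QG)$. These minimum charges, the capacity cost, and the heavy setups already add up to at least $Z-O(QG)$.

Since $f\ge Q^2G/2$, the plan cannot incur a further cost of $f/3$. Thus each switch run has at most one setup, and there are no setups outside the heavy periods and the switch runs. Moreover, a setup in a switch run produces at least one unit. Otherwise that run would also pay at least $h(\theta_e-1)L_e\ge f/3$ for holding, by (3.3).

Move each switch setup, with its production, to the last period of its run. This is feasible because capacity is nondecreasing and the earlier periods of the run have no demand. The new setup vector is regular, so the new cost is at least $Z$. If any setup moved, the cost fell by at least $h\ge1$, a contradiction. The original vector was therefore regular. $\square$

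*Proof of Theorem 2.* By Propositions 3 and 4, a plan of cost at most $Z$ exists if and only if an exact cover exists. It remains to make the demands positive.

Multiply $f$ and all demands by $\Lambda=(a+2h)n^2+1$. This scales all quantities and total costs by $\Lambda$. Call the resulting demands *old*. For each period with zero demand, move one unit of demand to it from the last preceding period with positive old demand. The *new* demands are positive integers. Each cumulative demand $d_{1t}$ has decreased by some $v_t$ with $0\le v_t\le n$. Put $Z'=\Lambda Z+h\sum_tv_t\le\Lambda Z+hn^2$.

A regular vector has no setups in periods of zero old demand, and $v_t=0$ at the end of each stretch of such periods. For a regular vector, the same capacities and production quantities are therefore feasible for both demand vectors. The new cost exceeds the old cost by exactly $h\sum_tv_t$.

Now take a plan for the new demands whose setup vector is not regular. Add $n$ to $x_1$ and to every $C_t$, and cancel the last $n$ units produced. The result is a plan for the old demands with the same setups, and it costs at most $(a+h)n^2$ more. By Proposition 4, the plan we started with costs at least

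$$\Lambda(Z+1)-(a+h)n^2>Z'.$$

Hence the new instance has no plan cheaper than $Z'$, and the setup vectors attaining $Z'$ are exactly those given by exact covers. All data are polynomially bounded. $\square$

**Remark** Scaling the objective extends the hardness to every fixed positive rational ratio $a/h$. Scaling the demands then gives $f$ any prescribed positive rational value. In particular, CELS is NP-hard when $a=f=h=1$ and the demands are polynomially bounded multiples of a common unit.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its size is its number of inequalities.

**Corollary 5.** *For infinitely many $n$ there are positive integer demands, bounded by a polynomial in $n$, for which every extended formulation of $\operatorname{conv}(X^{CELS})$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* Avis and Tiwary [18] construct cubic graphs with $\nu$ edges, for infinitely many $\nu$, whose stable set polytopes require extended formulations of size $2^{\Omega(\nu^{1/4})}$. Take the edges of such a graph as the ground set. Use one set for each vertex, consisting of its three edges, and one singleton for each edge. Exact covers then correspond to stable sets.

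Apply the reduction with $a=h=1$. The plans of cost $Z'$ span a face of $\operatorname{conv}(X^{CELS})$. For each vertex $i$, take the coordinate $1-y_t$, where $t$ is the last switch period of block $2i-1$. This affine map sends the face onto the stable set polytope. Passing to a face or to an affine image does not increase the minimum size of an extended formulation, and $n$ is polynomial in $\nu$. $\square$

## 4. Exact and approximate algorithms

In this section all cost coefficients may vary over time.

### 4.1. A limited number of capacity levels

Let $k$-CELS be CELS with the requirement that $C_1,\dots,C_n$ take at most $k$ distinct values. The case $k=1$ is CALS.

**Theorem 6.** *The problem $k$-CELS can be solved with $n^{O(k)}$ arithmetic operations on numbers of polynomial length. Under ETH, it cannot be solved in time $\Sigma^{o(k)}$, where $\Sigma$ is the binary input length, even when all production costs are zero.*

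*Proof.* **1. The algorithm.** A *regeneration interval* is an interval $[i,j]$ with $s_{i-1}=s_j=0$ and $s_t>0$ for $i\le t<j$. A period is *full* if $x_t=C_t$ and *fractional* if $0<x_t<C_t$.

Fix an optimal setup vector and the at most $k$ intervals, called *epochs*, on which the optimal capacity is constant. What remains is a linear program in $\mathbf x$, $\mathbf s$, and the epoch capacities $c_e$. Take an optimal vertex. Collect the equations $c_e=c_{e+1}$ that hold there. For each regeneration interval $[i,j]$ without a fractional period, add the equation

$$\sum_e r_ec_e=d_{ij}, \tag{4.1}$$

where $r_e$ is the number of its full periods in epoch $e$.

These equations determine $\mathbf c$. Otherwise we could move $\mathbf c$ slightly along a nonzero solution of the homogeneous system. We would keep the full periods full and restore the balance of each remaining regeneration interval in one of its fractional periods. Both directions would be feasible, which is impossible at a vertex.

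Hence at most $k$ of these equations determine $\mathbf c$. Their regeneration intervals are disjoint, so at most $2k-1$ pairs of an interval and an epoch meet. We enumerate the epochs, the equalities $c_e=c_{e+1}$, the intervals, and the at most $2k-1$ counts $r_e$. Keeping the unique solutions that are positive and nondecreasing gives $n^{O(k)}$ candidate capacity vectors.

For fixed capacities, some optimal plan has at most one fractional period in each regeneration interval, because production can be shifted in both directions between two such periods [2]. In this plan, cumulative production always has the form $d_{1j}\pm\sum_er_ec_e$ with $j,r_e\in[0,n]$, where $d_{10}=0$. A shortest path through these $n^{O(k)}$ values per period solves the problem for each candidate.

**2. The lower bound.** In $k$-SUM we are given sets $A_1,\dots,A_k\subseteq[0,M]$ of $q$ integers each and a target $T\in[0,kM]$, with $M\ge1$. We must decide whether $\alpha_1+\dots+\alpha_k=T$ for some $\alpha_e\in A_e$. Pătraşcu and Williams [19] show that, under ETH, this cannot be done in time $q^{o(k)}$, even for numbers of $O(k\log q)$ bits.

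Put $U=kM$ and $\ell_e=6Ue$. Let $\theta_{e1}<\dots<\theta_{eq}$ be the numbers $2U+(-1)^e\alpha$ with $\alpha\in A_e$. Block $e\in[1,k]$ has an entry period, $q+1$ option periods, and an exit period, with the following data.

- The entry and exit demands are $\ell_e$, except that the first entry has demand $\ell_1-U$ and the last exit has demand $\ell_k+U+(-1)^kT$.
- The first $j\le q$ option periods have total demand $\theta_{ej}$, and all $q+1$ have total demand $5U$.
- A setup costs $5U$ in the first option period and $4U-\theta_{ej}$ in option period $j+1$.
- The last option period has $h_t=2$, and the exit has $a_t=2$. All other costs are zero.

We may assume that all entry and exit periods have setups. Give price $0$ to the option periods from the first option setup of their block onward, and price $1$ to all other periods. These prices certify the setup vector, with $R_t=0$ at the exits and $R_t=1$ elsewhere.

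The option periods of a block contribute at least $4U$ to $Z(\mathbf y,\boldsymbol\pi)$. Equality holds exactly when they contain one setup, in some option period $j+1$ with $j\ge1$. Thus every plan costs at least $4Uk$ plus the total entry and exit demand.

By Proposition 1, a plan attaining this bound has a constant capacity $\ell_e+z_e$ on block $e$. It produces at capacity in the entry and exit periods, and no stock enters the option setup or the exit. With $z_0=U$, the balance equations give, for some $\alpha_e\in A_e$,

$$z_{e-1}+z_e=2U+(-1)^e\alpha_e\quad(e\in[1,k]),\qquad z_k=U+(-1)^kT.$$

The first equations give $z_e=U+(-1)^e(\alpha_1+\dots+\alpha_e)$, so the $\alpha_e$ add up to $T$.

Conversely, a solution of $k$-SUM defines numbers $0\le z_e\le2U$ by this formula. The $k$ capacity levels are then increasing, and each option setup produces at most $5U\le\ell_e$. The resulting plan attains the bound. Since $n=k(q+3)$, the claim follows. $\square$

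### 4.2. An approximation scheme

**Proposition 7.** *For rational $0<\epsilon\le1$, a CELS plan of cost at most $(1+2\epsilon)\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\epsilon$.*

*Proof.* We add a capacity state to the budget recursion of [5]. Some optimal plan has $d_1\le C_t\le d_{1n}$ for all $t$. Round its capacities up to the grid $\Gamma$ of numbers $d_1(1+\epsilon)^j$, $j\ge0$, ending at the first one that reaches $d_{1n}$. The plan remains feasible and costs at most $(1+\epsilon)\mathrm{OPT}$.

Fix $\delta>0$. The *charge* of a period is its cost divided by $\delta$ and rounded up. Consider partial plans for periods $1,\dots,t$ with capacities in $\Gamma$, $C_t=c$, and total charge at most the integer $b$. Let $F_t(c,b)$ be their largest final stock, or $-\infty$ if there is no such plan, and let $F_0=0$.

Every smaller nonnegative stock is also attainable, because cancelling the last units produced raises no cost. Hence $F_t(c,b)$ is the maximum of $s$, over $c'\in\Gamma$ with $c'\le c$, $b'\in[0,b]$, and $y\in\{0,1\}$, subject to

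$$s=s'+x-d_t\ge0,\qquad 0\le s'\le F_{t-1}(c',b'),\qquad 0\le x\le cy,$$

$$a_tc+p_tx+f_ty+h_ts\le(b-b')\delta .$$

Each choice gives a linear program of constant size. Its optimum is an affine expression in $F_{t-1}(c',b')$ with coefficients of polynomial length, so all numbers keep polynomial length.

Compute the table for $b\le5n/\epsilon$. If $\epsilon\,\mathrm{OPT}/(2n)\le\delta\le\epsilon\,\mathrm{OPT}/n$, the rounded plan has charge at most $(1+\epsilon)\mathrm{OPT}/\delta+n\le5n/\epsilon$. The least $b$ with $F_n(c,b)\ge0$ for some $c$ then yields a plan with $s_n=0$ and cost at most $b\delta\le(1+2\epsilon)\mathrm{OPT}$.

For an optimal setup vector, $\mathrm{OPT}$ is the value of a linear program, so it has polynomial encoding length. It therefore suffices to try polynomially many powers of two for $\delta$ and keep the cheapest plan. If $\mathrm{OPT}=0$, every $\delta$ works. $\square$

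**Remark** Proposition 7 does not conflict with Theorem 2. The usual argument against such schemes for strongly NP-hard problems requires integer optimal values. In CELS the optimal value can be fractional, with an exponentially large denominator.

## 5. Extensions to other capacity models

### 5.1. Purchase prices and capacity reductions

Suppose capacity added in period $t$ is bought at a unit price $\beta_t$ instead of being paid for in every period. With $C_0=0$ and $\beta_t=\sum_{i\ge t}a_i$, we have $\sum_t\beta_t(C_t-C_{t-1})=\sum_ta_tC_t$. Expansion with linear purchase costs is therefore strongly NP-hard, already for $\beta_t=a(n-t+1)$.

Next, drop (2.4) and charge a time-invariant amount $b$, given in the input, for each unit of capacity reduction. When $a_t=a$, replacing the capacities by their running maximum adds at most $an$ times the total reduction to the capacity cost. For $b=an+1$, no optimal plan reduces capacity. By Theorem 2, this two-sided model is also strongly NP-hard with time-invariant costs.

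### 5.2. Integer capacities

If the demands are integers and the capacities must be integers, production can be taken integral. Dynamic programming over $(t,C_t,s_t)$ with $C_t,s_t\in[0,d_{1n}]$ is then pseudo-polynomial.

This version is still NP-hard with time-invariant costs. Multiply $f$ and the demands in Theorem 2 by $\prod_ew_e$. The optimal plans arising from exact covers then have integer capacities, and the lower bound scales by the same factor. Thus the integer version is weakly NP-hard, while the version with continuous capacities is strongly NP-hard.

## 6. Concluding remarks

Allowing a continuous capacity to grow turns a polynomially solvable lot-sizing problem into a strongly NP-hard one, even with time-invariant costs. It also rules out compact exact linear formulations. These results concern exact optimization in the worst case. A fixed number of capacity levels, or a small relative error, restores polynomial time.

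Several questions remain open. The reduction of Theorem 2 needs a positive holding cost and strongly fluctuating demand, so it does not cover time-invariant costs with $h=0$ or with nondecreasing demands. The lower bound of Theorem 6 uses time-varying costs, and we do not know whether it holds for time-invariant ones. Finally, Corollary 5 relies on many expansions, so it leaves open the complete linear description of the single-acquisition hull asked for in [11].
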